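# Ordinal Discriminant Analysis with Many Classes: Partial Unimodality Gives the Two-Class Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear discriminant analysis with ordered classes, a posterior that is unimodal at every point forces the discriminant subspace to be one-dimensional. Real ordinal data are unimodal only at some points. We show that the rank-one conclusion then fails, but its statistical benefit survives. Suppose that the posterior is unimodal on a fixed fraction of each class, however small. With $s$ relevant variables among $p$ and comparable priors, the minimax excess ranked probability score is then of order $s\log(p/s)/n$, the rate for two classes. This holds for up to $K=n/2$ classes, with no condition on the covariance or the class separations, when $s\ge\log n$ and $p/s$ is at least a power of $n$. Each class that violates the hypothesis adds $\min(s/n,1/K)$ to the rate. When there are no such classes and the covariance is well conditioned, convex optimization attains the rate up to logarithmic factors. We also find the sharp rate at which the discriminant eigenvalues must decay.

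*Key words and phrases:* Convex optimization, dimension reduction, linear discriminant analysis, minimax rate, ordinal classification, unimodality.

## 1. Introduction

Class labels such as disease stages, ratings and ages are ordered. There are two common ways to use the order. Threshold and stereotype models let the predictors act through one linear score (McCullagh 1980, Anderson 1984). Unimodal models require that the posterior class probabilities first rise and then fall (da Costa, Alonso and Cardoso 2008, Beckham and Pal 2017, Yamasaki 2022).

Zeng, Zhang and Mai (2023) connected the two in their study of reduced-rank linear discriminant analysis (LDA). Their Lemma 5 shows, under a condition on the priors, that a posterior that is unimodal at every $x\in\mathbb R^p$ has discriminant rank one. Only one direction must then be learned, however many classes there are.

Their proof evaluates the posterior at points arbitrarily far from the data. In applications, unimodality fails even within the data. Yamasaki (2025) estimated the fraction of unimodal points to be between 0.32 and 0.9999 in 21 benchmark data sets, and below 0.01 in three age-estimation data sets. This raises the question of whether partial unimodality still reduces the problem to a two-class one.

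Existing theory does not answer this. Cai and Zhang (2019) obtained the optimal excess misclassification rate $s\log p/n$ for two classes. The consistency theorem of Zeng, Zhang and Mai (2023) keeps the number of classes $K$ fixed. Bing, Li and Wegkamp (2026) let $K$ grow, with bounds polynomial in $K$ and all pairwise separations of the same order. For ordinal labels, Kim et al. (2022) studied variable selection and basis estimation, and Fu and Yang (2026) gave minimax bounds for threshold models. We know of no minimax theory under partial unimodality.

Our main result, Theorem 4, supplies one. Call a class *regular* if the posterior is unimodal on at least a fixed fraction $\rho>0$ of it. If at most $K_0$ classes are not regular, the minimax rate for ordinal prediction in high dimensions is
$$
\frac{s\log(p/s)}{n}+K_0\min\Big(\frac sn,\frac1K\Big).
$$
For $K_0=K$ nothing is assumed, and consistency requires many more than $s$ observations per class. For $K_0=0$ the number of classes disappears, and a bounded number of observations per class is enough.

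Low rank does not explain this, since rules of any fixed rank can be inconsistent (Proposition 1). The explanation is that, at every cut of the label scale, the regular classes away from the cut are separated by one sparse hyperplane (Theorem 1). The remaining classes lie on a short curve, along which estimation errors cancel. This structure leads to a convex procedure (Theorem 3). We also give the sharp quantitative form of the rank-one lemma (Theorem 2).

Section 2 develops the geometry, Section 3 the estimator, and Section 4 the risk bounds. All proofs are in Sections S1–S4.

## 2. Unimodality and the geometry of the class means

### 2.1 Model and assumptions

Let $\Pr(Y=k)=\pi_k$ and $X\mid(Y=k)\sim N(\mu_k,\Sigma)$ for $k=1,\dots,K$, where $\Sigma\in\mathbb R^{p\times p}$ is positive definite. The model is *$s$-sparse* if all vectors $\Sigma^{-1}(\mu_j-\mu_k)$ are supported on a common set $\mathcal S$ of size $s$. With $\|\cdot\|$ the Euclidean norm, define
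$$
\Delta_{jk}=\|\Sigma^{-1/2}(\mu_j-\mu_k)\|,\qquad Q=\max_{j,k}\Delta_{jk}^2,\qquad \Lambda_{jk}=\Lambda_{kj}=\sum_{t=j}^{k-1}\Delta_{t,t+1}\quad(j\le k).
$$
Thus $\Delta_{jk}$ is a chord length and $\Lambda_{jk}$ an arc length of the polygon through the class means.

Write $\pi_k(x)=\Pr(Y=k\mid X=x)$. Let $\mathcal U$ be the set of $x$ such that $\pi_1(x)\le\dots\le\pi_m(x)\ge\dots\ge\pi_K(x)$ for some $m$. Fix $\rho\in(0,1)$. Class $i$ is *regular* if
$$
\Pr(X\in\mathcal U\mid Y=i)\ge\rho .
$$

We use two assumptions of Zeng, Zhang and Mai (2023).

(A1) (Conditioning) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2) (Comparable priors) $1/(TK)\le\pi_k\le T/K$ for all $k$.

Assumption (A2) is in force throughout, and (A1) is used only in Theorem 3. We do not impose their upper and lower bounds on the $\Delta_{jk}$. The positive constants $c$ and $C$ may change between occurrences. They depend only on $\rho$, $T$ and, under (A1), $M$.

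### 2.2 Linear separation at every cut

**Lemma 1.** *Let class $i$ be regular, and let $i\le j\le l$ or $i\ge j\ge l$. With $c_0=\rho/2$ and a constant $C_0\ge1$,*
$$
\Delta_{il}^2-\Delta_{ij}^2\ge c_0\Lambda_{jl}-C_0(1+\Delta_{jl}).\tag{2.1}
$$
*In particular,*
$$
\Lambda_{il}\le C(1+\Delta_{il}^2).\tag{2.2}
$$

Inequality (2.1) is a noisy relative of the increasing-chord property of curves (Larman and McMullen 1972, Rote 1994). Length bounds for such curves depend on the dimension. Here the Gaussian noise makes the bound dimension-free. The next result extends it from single means to convex hulls.

**Theorem 1.** *Let $a<b$. Let $x$ be a convex combination of means of regular classes $i\le a$, and $y$ a convex combination of means of regular classes $l\ge b$. Then*
$$
(y-x)^\top\Sigma^{-1}(y-x)\ge c\Lambda_{ab}-C.
$$

Take the closest such pair $x,y$. When $\Lambda_{ab}$ is large, the hyperplane through their midpoint with normal $\Sigma^{-1}(y-x)$ separates the two groups of means with Mahalanobis margin at least $c\Lambda_{ab}^{1/2}$. In a sparse model this normal is supported on $\mathcal S$.

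### 2.3 Stability of the discriminant rank

Let $\varphi_1\ge\varphi_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1}\mathrm{cov}(\mu_Y)$. The discriminant rank is the number of nonzero ones.

**Theorem 2.** *Suppose that $\Pr(X\in\mathcal U\mid Y=i)\ge1-\epsilon\ge\rho$ for some class $i$, where $\epsilon>0$. For every integer $r\ge1$,*
$$
\sum_{j>r}\varphi_j\le\frac{C(1+Q)^2}{r^2\log(2r/\epsilon)}.
$$
*Conversely, if $T>1$, then for all $r$ and $\epsilon$ some model with $Q\le1$ satisfies the hypothesis in every class and has $\sum_{j>r}\varphi_j\ge c/\{r^2\log(2r/\epsilon)\}$.*

Taking $r=1$ and $\epsilon\to0$ recovers the rank-one conclusion of Zeng, Zhang and Mai (2023), without their condition on the priors. That limit is approached only logarithmically in $\epsilon$. When $Q$ is unrestricted, no fixed rank suffices, however small $\epsilon$ is.

To state this, let $F_k(x)=\Pr(Y\le k\mid X=x)$. For estimates $\widehat F_1,\dots,\widehat F_{K-1}$ and a new observation $X$, define
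$$
R(\widehat F)=\frac1{K-1}\sum_{k=1}^{K-1}\mathrm E\{\widehat F_k(X)-F_k(X)\}^2 .
$$
This is the excess ranked probability score (Epstein 1969) over the true posterior.

**Proposition 1.** *For all $r\ge1$ and $\epsilon>0$, there is a model with $K=4r$, $p=2r+1$, $\Sigma=I$ and equal priors such that $\Pr(X\in\mathcal U\mid Y=i)\ge1-\epsilon$ for all $i$, and $R(\widehat F)\ge c/r$ whenever $\widehat F(x)$ depends on $x$ only through $r$ linear combinations.*

## 3. Estimation by convex optimization

We observe independent training and validation samples, each of size $n\ge2K$. In the training sample, let $n_j$ be the size of class $j$ and $\widehat\pi_j=n_j/n$. For an interval $I$ of labels, let $n_I$ and $\bar X_I$ be the number and the mean of the observations with labels in $I$. For any sequence $(v_j)$, write $v_I=\sum_{j\in I}n_jv_j/n_I$. These averages are formed only when $n_I>0$.

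Orthonormal within-class contrasts give at least $n-K$ independent $N(0,\Sigma)$ vectors. Two disjoint groups of $N=\lfloor n/4\rfloor$ of them give second-moment matrices $\widehat\Sigma_1$ and $\widehat\Sigma_2$. These are independent of each other, and of the labels and the sample class means.

Set $\gamma=C_1(\log n)^{1/2}$ and $\lambda=C_1\{\log(pn)\}^{1/2}$. Below, an infeasible program returns zero.

**Step 1 (separating hyperplanes).** For $a<b$, let $\widehat u_{ab}(x)=\widehat w^\top x+\widehat w_0$ solve
$$
\min\|w\|_1\quad\text{subject to}\quad\|w\|\le1,\quad w^\top X_i+w_0\le-\gamma\ \ (Y_i\le a),\quad w^\top X_i+w_0\ge\gamma\ \ (Y_i\ge b).\tag{3.1}
$$

**Step 2 (local fits).** Take an interval $J$ and a power of two $\tau\in[1,n]$. For each interval $I\subseteq J$, put $\lambda_I=\lambda\{n_I^{-1/2}+(\tau/n)^{1/2}\}$, and let $\widetilde\theta(I)$ solve
$$
\min\|\theta\|_1\quad\text{subject to}\quad\|\widehat\Sigma_1\theta-(\bar X_I-\bar X_J)\|_\infty\le\lambda_I.\tag{3.2}
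$$
Then let $(\widehat\theta_j)_{j\in J}$ solve
$$
\min_{(\vartheta_j)}\ \max_{I\subseteq J}\frac{\|\vartheta_I-\widetilde\theta(I)\|}{\lambda_I}\quad\text{subject to}\quad\sum_j\|\vartheta_{j+1}-\vartheta_j\|\le\tau,\quad\max_j\|\vartheta_j\|^2\le\tau.\tag{3.3}
$$
Form the distribution on $J$ proportional to
$$
\widehat\pi_j\exp\{\widehat\theta_j^\top(x-\bar X_J)-\widehat\theta_j^\top\widehat\Sigma_2\widehat\theta_j/2\}.
$$
For a given cut $k$, let $h_{J,\tau}(x)$ be its mass on $\{j\le k\}$, with $h_{J,\tau}=0$ if $n_J=0$.

**Step 3 (validation).** For sets $G_-,G_+$ and a function $h$, let $[G_-,h,G_+]$ be the function equal to $1$ on $G_-$, to $0$ on $G_+\setminus G_-$, and to $h$ elsewhere. The candidates for cut $k$ are
$$
\big[\{\widehat u_{ak}<0\},\ h_{J,\tau},\ \{\widehat u_{kb}>0\}\big],\qquad J=\{a+1,\dots,b-1\},\quad0\le a<k<b\le K+1.
$$
The first set is empty if $a=0$, and the last is empty if $b=K+1$. Let $\widehat F_k$ be the candidate $g$ that minimizes $\sum_i\{g(X_i)-1(Y_i\le k)\}^2$ on the validation sample.

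The procedure solves polynomially many linear and second-order cone programs. It does not use $s$, $Q$, $\rho$ or $T$.

Its components have precedents. Working cut by cut follows Frank and Hall (2001). Program (3.1) is a version of the $\ell_1$ support vector machine (Bradley and Mangasarian 1998), and (3.2) is the rule of Cai and Liu (2011). Program (3.3) is a vector form of multiscale total-variation estimation, which goes back to Nemirovski; see del Álamo, Li and Munk (2021). Price, Geyer and Rothman (2019) fused class coefficients in order to combine categories.

## 4. Theoretical properties

**Theorem 3.** *Assume an $s$-sparse model with (A1), (A2) and $K\le n/2$. Let $C_1$ be a large enough constant depending only on $M$. Put $\tau_*=\min(1+Q,\log^2n)$ if all classes are regular, and $\tau_*=1+Q$ if at least one is. The estimator of Section 3 satisfies*
$$
\max_k\mathrm E\{\widehat F_k(X)-F_k(X)\}^2\le\frac{C\tau_*\{s\log(pn)+\tau_*\}}n.
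$$

When $Q$ is bounded, as in Zeng, Zhang and Mai (2023), one regular class thus gives the rate $s\log(pn)/n$ for every $K\le n/2$.

We now state the main result. Let $\mathcal P(s,K_0)$ be the set of $s$-sparse models that satisfy (A2) and have at most $K_0$ irregular classes. The covariance and the separations are unrestricted.

**Theorem 4.** *Let $\log n\le s\le p$, $2\le K\le n/2$ and $0\le K_0\le K$, and put*
$$
\Psi=\frac{s\log(ep/s)}n+K_0\min\Big(\frac sn,\frac1K\Big).
$$
*Then*
$$
c\min(1,\Psi)\ \le\ \inf_{\widehat F}\sup_{\mathcal P(s,K_0)}R(\widehat F)\ \le\ C\min\Big(1,\Psi+\frac{s\log n}n\Big).
$$
*In particular, the minimax risk is of order $\min(1,\Psi)$ whenever $p/s\ge n^\alpha$ for a fixed $\alpha>0$.*

We prove the upper bound for each cut separately. We prove the lower bound for estimating $\mathrm E(Y\mid X)/K=1-K^{-1}\sum_{k<K}F_k(X)$, for which the plug-in mean squared error is at most $R(\widehat F)$. The same rate therefore holds for the worst cut, and for real-valued prediction of $Y/K$ under squared loss.

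The first term of the lower bound already holds with $\Sigma=I$ and $Q\le1$. Hence, for bounded $Q$, the convex procedure is rate-optimal when $\log(pn)=O\{\log(ep/s)\}$.

Suppose one knows only that $\Pr(X\notin\mathcal U)\le\epsilon$. Markov's inequality with $\rho=1/2$ gives at most $2T\epsilon K$ irregular classes. The second term of $\Psi$ is then at most $2T\epsilon\min(1,Ks/n)$.

## 5. Discussion

Partial unimodality gives the statistical benefit of a rank-one model without making the rank small. Our results concern losses that respect the order, and we make no such claim for the zero-one loss. Indeed, the model in Proposition 1 consists of $K/2$ separate two-class problems.

Two questions remain open. The estimator in Theorem 4 uses exhaustive search, and we do not know whether an efficient method can avoid the factor $\log^2n$ in Theorem 3. We also do not know whether the term $s\log n/n$ is needed in low dimensions.

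## S1 Proofs of the results in Section 2

In all proofs we use without further reference Gaussian concentration, the Bernstein and Chernoff inequalities, eigenvalue bounds for Wishart matrices, and Sauer's lemma (Vershynin 2018). We write $\phi$ for the standard normal density in any dimension.

### S1.1 Proof of Lemma 1

If $W$ is normal with standard deviation $\sigma$ and any mean, then $\Pr(|W|\le u)\le u/\sigma$. Hence, for any event $A$,
$$
\mathrm E(|W|1_A)\ge\int_0^\infty\{\Pr(A)-u/\sigma\}_+\,du=\sigma\Pr(A)^2/2.\tag{S1.1}
$$

By symmetry, let $i\le j\le l$. Condition on $Y=i$. Put $Z=\Sigma^{-1/2}(X-\mu_i)$, $\nu_t=\Sigma^{-1/2}(\mu_t-\mu_i)$ and $\ell_\nu(z)=\exp(\nu^\top z-\|\nu\|^2/2)$. Define
$$
\psi_t=\log\frac{\pi_t(X)}{\pi_i(X)}=\log\ell_{\nu_t}(Z)+\log\frac{\pi_t}{\pi_i},\qquad V=\sum_{t=j}^{l-1}|\psi_{t+1}-\psi_t|,\qquad\psi^*=\max_{j\le t\le l}\psi_t.
$$

Let $A=\{X\in\mathcal U\}$ and $\rho_i=\Pr(A)\ge\rho$. On $A$ we have $V=2(\psi^*-\psi_j)+(\psi_j-\psi_l)$. If $\psi^*>\psi_j$, unimodality forces $\psi_j\ge\psi_i=0$. Thus $\psi^*-\psi_j\le(\psi^*)_+$ on $A$.

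The $L^1$ distance between two normal densities with identity covariance is at most the distance between their means. Therefore
$$
\mathrm E\max_{j\le t\le l}\ell_{\nu_t}(Z)\le1+\sum_{t=j}^{l-1}\mathrm E|\ell_{\nu_{t+1}}(Z)-\ell_{\nu_t}(Z)|\le1+\Lambda_{jl}.
$$
By Jensen's inequality and (A2), $\mathrm E(\psi^*)_+\le\log(2+\Lambda_{jl})+2\log T$.

The variable $\psi_j-\psi_l$ is normal, with standard deviation $\Delta_{jl}$ and mean $\eta=(\Delta_{il}^2-\Delta_{ij}^2)/2+\log(\pi_j/\pi_l)$. Applying (S1.1) to each term of $V$ gives
$$
\rho_i^2\Lambda_{jl}/2\le\mathrm E(V1_A)\le2\log(2+\Lambda_{jl})+4\log T+\rho_i\eta+\Delta_{jl}.\tag{S1.2}
$$
Divide by $\rho_i$ and use $2\rho^{-1}\log(2+\Lambda)\le\rho\Lambda/4+C$. This gives (2.1). Taking $j=i$ gives (2.2). □

### S1.2 Proof of Theorem 1

We may assume that $\Sigma=I$ and that $L=\Lambda_{ab}$ exceeds a large constant. Using quantile functions, write $x=\int_0^1\mu_{i(u)}du$ and $y=\int_0^1\mu_{l(u)}du$. Here $i(u)\le a$ is nonincreasing, $l(u)\ge b$ is nondecreasing, and all these classes are regular. Put
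$$
w(u)=\mu_{l(u)}-\mu_{i(u)},\qquad\Lambda(u)=\Lambda_{i(u),l(u)}\ge L.
$$

The chords $w(u)$ are nested. For $u>v$, this gives $\|w(u)-w(v)\|\le\Lambda(u)-\Lambda(v)$. Moreover,
$$
2w(u)^\top w(v)=\{\Delta^2_{i(u),l(v)}-\Delta^2_{i(u),i(v)}\}+\{\Delta^2_{l(u),i(v)}-\Delta^2_{l(u),l(v)}\}.
$$
Applying (2.1) to each brace yields
$$
w(u)^\top w(v)\ge c_0\Lambda(v)-C_0\{1+\|w(v)\|\}.\tag{S1.3}
$$

Let $\kappa=c_0/(4C_0)<1$, and call $v$ *straight* if $\|w(v)\|\ge\kappa\Lambda(v)$. For $m\ge0$, put $L_m=L(1+\kappa/2)^m$ and $A_m=\{v:L_m\le\Lambda(v)<L_{m+1}\}$. For $u>v$ and large $L$, we have three bounds.

- If $v$ is not straight, (S1.3) gives $w(u)^\top w(v)\ge c_0\Lambda(v)/2$.
- If $v$ is straight, (S1.3) and $\|w(v)\|\le\Lambda(v)$ give $w(u)^\top w(v)\ge c_0\Lambda(v)/2-C_0\Lambda(v)$.
- If $v$ is straight and $u,v\in A_m$, then $\|w(u)-w(v)\|\le\kappa\Lambda(v)/2$. Hence
$$
w(u)^\top w(v)\ge\kappa^2\Lambda(v)^2/2\ge c_0\Lambda(v)/2+\kappa^2L_m^2/4 .
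$$

Let $q_m$ be the measure of the straight points in $A_m$. Let $P_m$ be the measure of $\{v:\Lambda(v)\ge L_m\}$, so that $P_0=1$. On $A_m$ we have $1-v\le P_m$ and $\Lambda(v)\le2L_m$. Since $\|y-x\|^2=2\iint_{u>v}w(u)^\top w(v)$, the three bounds give
$$
\|y-x\|^2\ge c_0\int_0^1\Lambda(v)(1-v)\,dv+\sum_m\Big(\frac{\kappa^2L_m^2q_m^2}4-4C_0L_mq_mP_m\Big).
$$
Completing the square, the $m$th summand is at least $-16C_0^2P_m^2/\kappa^2$.

Also $L_m\ge(m+1)\kappa L/2$, so $\Lambda(v)\ge(\kappa L/2)\sum_m1\{\Lambda(v)\ge L_m\}$. The integral is therefore at least $(\kappa L/4)\sum_mP_m^2$. For large $L$ we conclude that
$$
\|y-x\|^2\ge\Big(\frac{c_0\kappa L}4-\frac{16C_0^2}{\kappa^2}\Big)\sum_mP_m^2\ge cL.\qquad\square
$$

### S1.3 Proof of Theorem 2

We keep the notation of Section S1.1. Let $\delta_t=\nu_{t+1}-\nu_t$, and discard the indices with $\delta_t=0$. Write $\psi_{t+1}-\psi_t=\|\delta_t\|(u_t^\top Z+\beta_t)$ with $\|u_t\|=1$. Then $\delta_t=\omega_tv_t$, where
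$$
v_t=u_t/(1+|\beta_t|),\qquad\omega_t=\|\delta_t\|(1+|\beta_t|).
$$
We have $\mathrm E(|\psi_{t+1}-\psi_t|1_A)\ge\|\delta_t\|(\rho|\beta_t|-1)$. Combining this with (2.2), and with (S1.2) for $j=i$ and $l\in\{1,K\}$, gives
$$
\sum_t\omega_t\le C(1+Q).\tag{S1.4}
$$

**Part I: One direction.** Let $t_0$ minimize $|\beta_t|$. Take $t$ with $u_t\ne u_{t_0}$, and let $j<l$ be these two indices in order. Put
$$
\zeta=\frac{2(1+|\beta_t|)}{\|u_l-u_j\|}\ge1,\qquad z_0=\zeta\,\frac{u_l-u_j}{\|u_l-u_j\|}.
$$
Then $u_l^\top z_0=-u_j^\top z_0=1+|\beta_t|$.

Suppose that the projection of $Z$ on $\mathrm{span}(u_j,u_l)$ is at distance less than one from $z_0$. Then the posterior falls at step $j$ and rises at step $l$, so $A$ fails. This event has probability at least $e^{-2\zeta^2}/2$. Hence $\log(2/\epsilon)\le4\zeta^2$. It follows that every $v_t$ is within $2/\zeta\le4\{\log(2/\epsilon)\}^{-1/2}$ of $\mathrm{span}(u_{t_0})$.

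**Part II: Many directions.** Take a maximal $\eta$-separated subset of $\{v_t\}$, of size $m\ge2$, and split it in index order into two halves. On $A$, either all increments of $\psi$ in the first half are nonnegative, or all those in the second half are nonpositive. By the symmetry of $Z$, one half $H$ satisfies
$$
\Pr\Big(\max_{t\in H}v_t^\top Z\le1\Big)\ge\rho/2 .
$$
This maximum is 1-Lipschitz in $Z$, so its mean is at most $C$. Sudakov's inequality bounds its mean below by $c\eta(\log\lfloor m/2\rfloor)^{1/2}$. Thus, for $q\ge4$ and $\eta=C(\log q)^{-1/2}$, a maximal separated set has at most $q$ points.

Together with Part I, this shows the following for every $q\ge1$. Some subspace of dimension at most $q$ is within $C\{\log(2q/\epsilon)\}^{-1/2}$ of all the $v_t$.

**Part III: The upper bound.** Take $q=\max(1,\lfloor r/2\rfloor)$, and project the polygon $(\nu_t)$ on the orthogonal complement of that subspace. By (S1.4), the projected polygon has length
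$$
D\le C(1+Q)\{\log(2r/\epsilon)\}^{-1/2}.
$$
It passes through $\nu_i=0$. If $r\ge2$, enlarge the subspace by $q$ points equally spaced along it. In either case, every $\nu_t$ is within $D/q$ of a subspace of dimension at most $r$. The optimality of principal components gives $\sum_{j>r}\varphi_j\le D^2/q^2$.

**Part IV: Sharpness.** Take $p=K=2r+2$, $\Sigma=I$, $\pi_k\propto T^{k/K}$ and $\mu_k=\eta e_k$, where $\eta=cK^{-1}\{\log(K/\epsilon)\}^{-1/2}$. Then
$$
\log\{\pi_{k+1}(x)/\pi_k(x)\}=K^{-1}\log T+\eta(x_{k+1}-x_k).
$$
For small $c$, this is negative with probability at most $\epsilon/K$ in every class. So the posterior is monotone with probability at least $1-\epsilon$.

By interlacing, $\mathrm{cov}(\mu_Y)=\eta^2\{\mathrm{diag}(\pi)-\pi\pi^\top\}$ has $K-1$ eigenvalues of size at least $\eta^2/(TK)$. Hence $\sum_{j>r}\varphi_j\ge\eta^2/(2T)$. □

### S1.4 Proof of Proposition 1

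Let $e_0,\dots,e_{2r}$ be the standard basis. For $j=1,\dots,2r$, put
$$
\mu_{2j-1}=t^2je_0,\qquad\mu_{2j}=\mu_{2j-1}+\delta_j,\qquad\delta_j=e_j+e_0/t.
$$
Let $t\to\infty$, with $X$ drawn from either class of pair $j'$. The log posterior changes by $t(j'-j)+O_P(1)$ within pair $j$. It changes by $t^4(j'-j-1/2)+O_P(t^2)$ between pairs $j$ and $j+1$. It is therefore unimodal with probability tending to one. Also, the difference between $F_{2j-1}$ and the two-class posterior $\eta_j$ of pair $j$ tends to zero in $L^2$ under that pair.

Let $P$ be an orthogonal projection of rank at most $r$. Since $\sum_j\|Pe_j\|^2\le r$, at least $r/2$ pairs have $\|Pe_j\|^2\le2/3$. For large $t$, these pairs have $\|P\delta_j\|\le0.9$, whereas $\|\delta_j\|\ge1$.

In such a pair, every classifier based on $PX$ has excess error at least $\Phi(-0.45)-\Phi(-0.5)$, where $\Phi$ is the normal distribution function. The classifier $1(g>1/2)$ has excess error at most $2\|g-\eta_j\|_{L^2}$. Hence every function $g$ of $PX$ has $\mathrm E\{g-F_{2j-1}(X)\}^2\ge c/K$. Averaging over the cuts gives $R\ge cr/K^2$, which is of order $1/r$. □

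## S2 Auxiliary lemmas

Fix a cut $k$, and work in coordinates in which $\Sigma=I$ and the means are $\nu_j$. For weights $w_j\ge0$, centers $m_j$ and a set $J$ of labels, define
$$
f_J(w,m)=\sum_{j\in J}w_j\phi(\cdot-m_j),\qquad F^J(w,m)=\frac{f_{J^-}(w,m)}{f_J(w,m)},
$$
where $J^-=\{j\in J:j\le k\}$ and $J^+=J\setminus J^-$. With $\mathsf H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$, put
$$
d_J^2(w,m;w',m')=\sum_{I\in\{J^-,J^+\}}\mathsf H^2\{f_I(w,m),f_I(w',m')\},\qquad\mathcal L_J(h)=\int\{h-F^J(\pi,\nu)\}^2f_J(\pi,\nu).
$$
We use the triangle inequality for $d_J$ and the subadditivity $\mathsf H^2(\sum f_i,\sum g_i)\le\sum\mathsf H^2(f_i,g_i)$. The *length* of a sequence of centers is $\sum_j\|m_{j+1}-m_j\|$.

**Lemma 2.** *Let $0\le h\le1$, and let $\mathcal B$ be the union of the events $\{X\in G_-,Y>k\}$, $\{X\in G_+,Y\le k\}$ and $\{X\notin G_-\cup G_+,Y\notin J\}$. Then*
$$
\mathrm E\{[G_-,h,G_+](X)-F_k(X)\}^2\le4\Pr(\mathcal B)+2\mathcal L_J(h).
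$$

*Proof.* Let $g=[G_-,h,G_+]$ and $g_0=[G_-,F^J(\pi,\nu),G_+]$. Note that $F^J(\pi,\nu)=\Pr(Y\le k\mid X,Y\in J)$. In each of the three regions, $|g_0-F_k|\le\Pr(\mathcal B\mid X)$, so $\mathrm E(g_0-F_k)^2\le\Pr(\mathcal B)$. Splitting according to whether $Y\in J$ gives $\mathrm E(g-g_0)^2\le\mathcal L_J(h)+\Pr(\mathcal B)$. □

**Lemma 3.** *We have $\mathcal L_J\{F^J(w,m)\}\le d_J^2(\pi,\nu;w,m)$.*

*Proof.* At a fixed point, let $v$ and $v'$ be the vectors $(f_{J^-}^{1/2},f_{J^+}^{1/2})$ for $(\pi,\nu)$ and $(w,m)$, with polar angles $\omega$ and $\omega'$. The integrand on the left is
$$
\|v\|^2(\cos^2\omega-\cos^2\omega')^2\le\|v\|^2\sin^2(\omega-\omega')\le\|v-v'\|^2.\qquad\square
$$

The next lemma shows that errors cancel along a short curve. Its bounds do not involve the number of classes.

**Lemma 4.** *Let $J$ be an interval on which $(\nu_j)$ has length at most $\Lambda$, where $\Lambda\ge1$.*

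*(i) Suppose that $(m_j)$ also has length at most $\Lambda$ on $J$. Writing $w(I)=\sum_{j\in I}w_j$, suppose that $w(J)\le1$ and that, for all intervals $I\subseteq J$,*
$$
\Big\|\sum_{j\in I}w_j(m_j-\nu_j)\Big\|\le\alpha\,w(I)^{1/2}+\beta\,w(I).
$$
*Then $d_J^2(w,\nu;w,m)\le C(\Lambda\alpha^2+\beta^2)$.*

*(ii) We have $\mathrm E\,d_J^2(\pi,\nu;\widehat\pi,\nu)\le C\Lambda/n$.*

*Proof.* (i) Split $J^-$ and $J^+$ greedily into at most $2\Lambda+2$ intervals, on each of which the two lengths sum to at most one. Consider one such block, of weight $W>0$. Put
$$
v_j=w_j/W,\qquad e_j=m_j-\nu_j,\qquad\eta=\alpha W^{-1/2}+\beta .
$$
By subadditivity, it suffices to show that the two mixtures with weights $v_j$ satisfy $\mathsf H^2\le C\eta^2$. We may assume $\eta\le1$.

All partial sums of $v_je_j$ have norm at most $\eta$. Since the $e_j$ differ from each other by at most one, this implies $\|e_j\|\le2$. After a translation, $\|\nu_j\|\le1$ and $\|m_j\|\le3$.

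Regard $\nu\mapsto\ell_\nu$ as a map into $L^4(\phi)$. Its first two derivatives are
$$
D\ell_\nu[e]=\ell_\nu\,e^\top(z-\nu),\qquad D^2\ell_\nu[e,e']=\ell_\nu\{e^\top(z-\nu)\,e'^\top(z-\nu)-e^\top e'\}.
$$
By Hölder's inequality, both have operator norm at most $C$ for $\|\nu\|\le3$, in every dimension.

Write $\ell_{m_j}-\ell_{\nu_j}=B_je_j$, where $B_j=\int_0^1D\ell_{\nu_j+te_j}\,dt$. Then $\|B_j\|\le C$ and $\sum_j\|B_{j+1}-B_j\|\le C$. Summation by parts gives
$$
\Big\|\sum_jv_jB_je_j\Big\|_{L^4(\phi)}\le C\eta.
$$

Let $g=\sum v_j\ell_{\nu_j}$ and $g'=\sum v_j\ell_{m_j}$. By convexity, $\|1/g\|_{L^2(\phi)}\le\sum v_j\|1/\ell_{\nu_j}\|_{L^2(\phi)}\le e^{3/2}$. Hence
$$
\mathsf H^2(g\phi,g'\phi)\le\int\frac{(g'-g)^2}g\,\phi\le\|g'-g\|^2_{L^4(\phi)}\|1/g\|_{L^2(\phi)}\le C\eta^2.
$$

(ii) Form blocks in the same way, with $w=\pi$ and $m=\nu$. On a block, $\sum\widehat\pi_j\ell_{\nu_j}(z)$ has mean $Wg(z)$ and variance at most $n^{-1}\sum\pi_j\ell_{\nu_j}(z)^2$. The block therefore contributes at most $n^{-1}\sum_jv_j\int(\ell_{\nu_j}^2/g)\phi\le C/n$ in expectation. □

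**Lemma 5.** *Let $s\ge\log n$ and $s\log n\le cn$. Take centers $m_j\in\mathbb R^s$ and weights with $\sum_{j\le K}w_j\le2$ and $w_i\ge1/n$. Let $X\sim N(\nu,I_s)$ with $\|\nu-m_i\|\le1$. Let $q^\Omega$ be the probability vector proportional to $w_j\exp\{-(X-m_j)^\top\Omega(X-m_j)/2\}$, and put $r_n=48(\log n)^{1/2}$.*

*(i) Let $\Omega$ be a fixed symmetric matrix with eigenvalues in $[1/2,2]$. With probability at least $1-1/n$, $q^\Omega$ gives mass at most $1/n$ to $\{j:\|m_j-m_i\|>r_n\}$.*

*(ii) Let $\Omega=(N-s+1)\mathbf W^{-1}$, where $\mathbf W\sim\mathrm{Wishart}(N,I_s)$ is independent of $X$. Then $\mathrm E\|q^\Omega-q^I\|_1^2\le Cs\log n/n$.*

*Proof.* Put $\delta_j=m_j-m_i$ and $Z=X-m_i$. Then
$$
q_j^\Omega/q_i^\Omega=(w_j/w_i)\exp\{\delta_j^\top\Omega(Z-\delta_j/2)\}.
$$
With probability at least $1-Kn^{-2}$, every exponent is at most $6\|\delta_j\|(\log n)^{1/2}-\|\delta_j\|^2/4$. This is below $-r_n^2/8$ when $\|\delta_j\|>r_n$, which proves (i).

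For (ii), let $\mathcal E$ be the event that the eigenvalues of $\Omega$ lie in $[1/2,2]$. We may restrict attention to $\mathcal E\cap\{\|Z\|\le Cs^{1/2}\}$ at a cost of $C/n$. By (i), at the same cost we may replace both distributions by their conditional versions $\bar q^\Omega$ and $\bar q^I$ on $\{j:\|\delta_j\|\le r_n\}$. Now
$$
\|\bar q^\Omega-\bar q^I\|_1^2\le4\sum_j\bar q^I_j(e^{\zeta_j}-1)^2,\qquad\zeta_j=\delta_j^\top(\Omega-I)(Z-\delta_j/2).
$$

For a unit vector $u$, $u^\top\Omega u$ is distributed as $(N-s+1)/\chi^2_{N-s+1}$. The chi-squared tail bound gives $\Pr\{|u^\top(\Omega-I)u|1_{\mathcal E}>t\}\le2e^{-cnt^2}$ for $t\le1$, and this probability is zero for $t>1$.

By polarization, given $Z$, the variable $\zeta_j1_{\mathcal E}$ has sub-Gaussian norm at most
$$
Cn^{-1/2}\|\delta_j\|\,\|Z-\delta_j/2\|\le C(s\log n/n)^{1/2}.
$$
Thus $\mathrm E\{(e^{\zeta_j}-1)^21_{\mathcal E}\mid Z\}\le Cs\log n/n$. Since $\bar q^I$ does not depend on $\Omega$, (ii) follows. □

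The last lemma is the standard oracle inequality for bounded least squares. It follows from Theorem 11.4 of Györfi et al. (2002), as in the proof of their Theorem 11.5.

**Lemma 6.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions with at most $m$ distinct restrictions to any $n$ points. The least squares fit $\widehat g\in\mathcal G$ to $1(Y\le k)$ on the validation sample satisfies*
$$
\mathrm E(\widehat g-F_k)^2\le2\inf_{g\in\mathcal G}\mathrm E(g-F_k)^2+C(1+\log m)/n.
$$

## S3 Proof of Theorem 3

The loss is at most one, so we may assume $\tau_*\{s\log(pn)+\tau_*\}\le cn$, and we may ignore events of probability $C/n$. Let $L=C_2\log n$ for a large constant $C_2$. Part I treats the hyperplanes and Part II the local fits. Part III combines them.

**Part I: The hyperplanes.** Suppose that all classes are regular and $\Lambda_{ab}\ge L$. We show that
$$
\Pr\{Y\le a,\widehat u_{ab}(X)\ge0\}+\Pr\{Y\ge b,\widehat u_{ab}(X)\le0\}\le Cs\log(pn)/n.\tag{S3.1}
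$$

Put $Z_i=X_i-\mu_{Y_i}$. By Theorem 1 and (A1), some affine function with an $s$-sparse unit gradient $w^*$ is at most $-2\gamma$ at $\mu_1,\dots,\mu_a$, and at least $2\gamma$ at $\mu_b,\dots,\mu_K$. With probability $1-C/n$, $|w^{*\top}Z_i|\le\gamma$ for all $i$. This function is then feasible for (3.1), so
$$
\widehat w\in\mathcal W=\{w:\|w\|\le1,\ \|w\|_1\le s^{1/2}\}.
$$

Let $m=\lceil s\log(2p)\rceil$. Fix $m$ indices and $m$ signs. The variable $\sup_{w\in\mathcal W}w^\top\sum\pm Z_i$ has mean at most $m(2M)^{1/2}$, and is an $(mM)^{1/2}$-Lipschitz function of a standard normal vector. There are at most $(2n)^m$ choices of indices and signs. With probability $1-1/n$, all these suprema are therefore at most
$$
m\big[(2M)^{1/2}+2\{M\log(2n)\}^{1/2}\big]\le m\gamma/2.
$$
On this event, fewer than $m$ indices have $|\widehat w^\top Z_i|>\gamma/2$. Consequently, the set
$$
B=\{j\le a:\widehat u_{ab}(\mu_j)>-\gamma/2\}
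$$
contains the labels of fewer than $m$ training observations.

The means lie in an affine space of dimension at most $s$. By Sauer's lemma, $B$ belongs to a fixed family of at most $(K+1)^{s+1}$ sets. Chernoff's inequality and a union bound give, with probability $1-1/n$,
$$
\sum_{j\in B}\pi_j\le2m/n+Cs\log n/n .
$$
In a class $j\le a$ outside $B$, a new observation has $\widehat u_{ab}(X)\ge0$ with probability at most $1/n$. The classes $j\ge b$ are treated in the same way. This proves (S3.1).

**Part II: The local fits.** Let the means in $J$ have Mahalanobis length $\Lambda_J$ and diameter $D_J$. Suppose that $\tau\ge M(\Lambda_J+D_J^2)$ and $\tau^2\le Cn$. We show that
$$
\mathrm E\,\mathcal L_J(h_{J,\tau})\le C\tau\{s\log(pn)+\tau\}/n.\tag{S3.2}
$$

By Lemma 4(ii), $\mathrm E\,d_J^2(\pi,\nu;\widehat\pi,\nu)\le C\tau/n$. On the event $n_J<M\tau$, it is enough to note that
$$
\mathcal L_J(h_{J,\tau})\le\sum_{j\in J}\pi_j=d_J^2(\pi,\nu;0,\nu)\le2d_J^2(\pi,\nu;\widehat\pi,\nu)+2n_J/n.
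$$

Now condition on labels with $n_J\ge M\tau$. Put $\theta_j=\Sigma^{-1}(\mu_j-\mu_J)$. This sequence is feasible for (3.3), and each $\theta_I$ is supported on $\mathcal S$.

Gaussian tails and Bernstein's inequality give, with probability $1-C/n$ and for all $I\subseteq J$,
$$
\|\bar X_I-\bar X_J-\Sigma\theta_I\|_\infty\le\lambda n_I^{-1/2},\qquad\|(\widehat\Sigma_1-\Sigma)\theta_I\|_\infty\le\lambda(\tau/n)^{1/2}.
$$
So $\theta_I$ is feasible for (3.2). The error $e=\widetilde\theta(I)-\theta_I$ then satisfies $\|e\|_1\le2s^{1/2}\|e\|$ and $e^\top\widehat\Sigma_1e\le2\lambda_I\|e\|_1$.

Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability $1-C\exp(-cN)$, for all $v\in\mathbb R^p$,
$$
(v^\top\widehat\Sigma_1v)^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\big(\max_j\Sigma_{jj}\,\log p/N\big)^{1/2}\|v\|_1.
$$
It follows that $\|e\|\le Cs^{1/2}\lambda_I$. By optimality in (3.3), $\|\widehat\theta_I-\theta_I\|\le Cs^{1/2}\lambda_I$ for all $I$.

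Use the coordinates $\Sigma^{-1/2}(x-\mu_J)$, in which $\nu_j=\Sigma^{1/2}\theta_j$, and put $m_j=\Sigma^{1/2}\widehat\theta_j$. Lemma 4(i) applies with $w=\widehat\pi$, $\Lambda=C\tau$, $\alpha^2=Cs\log(pn)/n$ and $\beta^2=\tau\alpha^2$. It gives
$$
d_J^2(\widehat\pi,\nu;\widehat\pi,m)\le C\tau s\log(pn)/n.
$$

It remains to control the intercepts. We have $h_{J,\tau}=F^J(\widehat\pi e^\xi,m)$, with weights $\widehat\pi_je^{\xi_j}$ and
$$
\xi_j=\widehat\theta_j^\top(\mu_J-\bar X_J)+\widehat\theta_j^\top(\Sigma-\widehat\Sigma_2)\widehat\theta_j/2.
$$
Given the labels, $\bar X_J$ is independent of the contrasts $\bar X_I-\bar X_J$. Hence $\widehat\theta$, $\bar X_J$ and $\widehat\Sigma_2$ are independent.

Condition on $\widehat\theta$, and put $v=\|m_j\|^2\le M\tau$. Then $\mathrm E\xi_j=0$ and
$$
\mathrm Ee^{\xi_j}=e^{v/(2n_J)+v/2}(1+v/N)^{-N/2}\le\exp\Big(\frac v{2n_J}+\frac{v^2}{4N}\Big).
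$$
By Jensen's inequality, $\mathrm E(e^{\xi_j/2}-1)^2\le\mathrm Ee^{\xi_j}-1\le C(\tau/n_J+\tau^2/n)$. Therefore
$$
\mathrm E\,d_J^2(\widehat\pi,m;\widehat\pi e^\xi,m)\le\sum_{j\in J}\widehat\pi_j\mathrm E(e^{\xi_j/2}-1)^2\le C\tau^2/n.
$$
Lemma 3 and the triangle inequality now give (S3.2).

**Part III: Conclusion.** Suppose that some class is regular. By (2.2), $\Lambda_{1K}\le C(1+Q)$. The candidate with $a=0$, $b=K+1$ and $\tau$ of order $1+Q$ has the required risk by (S3.2).

Suppose instead that all classes are regular and $\log^2n<1+Q$. Choose $a$ and $b$ so that $J=\{j:\Lambda_{jk}<L\}$. Then $D_J\le\Lambda_J\le2L$, so (S3.2) applies with $\tau$ of order $\log^2n$. Moreover, $\Lambda_{ak}\ge L$ if $a\ge1$, and $\Lambda_{kb}\ge L$ if $b\le K$. Thus (S3.1) bounds $\Pr(\mathcal B)$ in Lemma 2, and this candidate has the required risk.

There are at most $n^3$ candidates. Lemma 6, applied given the training sample, completes the proof. □

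## S4 Proof of Theorem 4

Part I constructs the estimator. Parts II and III bound its risk for large and small $K$. Part IV proves the lower bound.

**Part I: The estimator.** We may assume $s\log n\le cn$, and we again ignore events of probability $C/n$. Fix a cut $k$. For each set $S$ of $s$ variables and each interval $J\ni k$, carry out the following construction using only $X_S$.

Let $|v|=\|\widehat\Sigma_1^{-1/2}v\|$. Let $(m_j)_{j\in J}$ minimize $\sum_j|m_{j+1}-m_j|$ subject to
$$
|m_I-\bar X_I|\le8(s/n_I)^{1/2}\quad\text{for all intervals }I\subseteq J.
$$
For $j\notin J$, let $m_j$ be the sample mean of class $j$; unobserved classes have weight zero. Put $\Omega=(N-s+1)(N\widehat\Sigma_2)^{-1}$, and consider the weights
$$
\widehat\pi_j\exp\{-(x-m_j)^\top\Omega(x-m_j)/2\}.
$$
Let $h^{\rm loc}$ and $h^{\rm all}$ be the resulting probabilities of $\{j\le k\}$ when $j$ ranges over $J$ and over all classes, respectively. Set $h^{\rm loc}=0$ if $n_J=0$.

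The candidates are $h^{\rm all}$ and the functions $[G_-,h^{\rm loc},G_+]$. Here $G_\pm$ range over all half-spaces in $X_S$, including the empty set and the whole space. Select $\widehat F_k$ by least squares on the validation sample.

On any $n$ points, the candidates have at most $2\binom psK^2(n+1)^{2s+2}$ distinct restrictions. By Lemma 6, selection costs $Cs\{\log(ep/s)+\log n\}/n$. It remains to find one candidate with risk at most
$$
C\{s\log n/n+K_0\min(s/n,1/K)\}.\tag{S4.1}
$$

Take $S=\mathcal S$ and $J=\{j:\Lambda_{jk}<L\}=\{a+1,\dots,b-1\}$, where $L=C_2\log n$ with $C_2$ large. The pair $(X_{\mathcal S},Y)$ follows an LDA model with the same posterior and the same $\Delta_{jl}$. The construction is affine equivariant, so we may take its covariance to be $I_s$ and its means to be $\nu_j$.

With probability $1-C/n$, the eigenvalues of $\widehat\Sigma_1$ lie in $[1/4,4]$, and $\|\bar X_I-\nu_I\|\le4(s/n_I)^{1/2}$ for every interval $I$. The latter uses $s\ge\log n$. We work on this event from now on.

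The true means are then feasible. Hence $(m_j)_{j\in J}$ has length at most $8L$, and $\|m_I-\nu_I\|\le20(s/n_I)^{1/2}$ for all $I\subseteq J$ and for all singletons. Both parts of Lemma 4, with $\alpha=20(s/n)^{1/2}$ and $\beta=0$, give
$$
\mathrm E\,d_J^2(\pi,\nu;\widehat\pi,m)\le Cs\log n/n,\qquad\mathrm E\,d_{\{j\}}^2(\pi,\nu;\widehat\pi,m)\le Cs/n.\tag{S4.2}
$$

Let $c_1\le1$ be a small constant, chosen in Part III.

**Part II: The case $Ks>c_1n$.** Let $h_0$ be $h^{\rm loc}$ with $\Omega$ replaced by $I$. By Lemma 3, whose bound is trivial when $n_J=0$, and by (S4.2), we have $\mathrm E\mathcal L_J(h_0)\le Cs\log n/n$.

The pointwise inequality $f\le2f'+2(f^{1/2}-f'^{1/2})^2$ gives
$$
\int(h^{\rm loc}-h_0)^2f_J(\pi,\nu)\le2\int(h^{\rm loc}-h_0)^2f_J(\widehat\pi,m)+2d_J^2(\pi,\nu;\widehat\pi,m).
$$
Every nonzero $\widehat\pi_j$ is at least $1/n$, and $\Omega$ is independent of $(\widehat\pi,m)$. Applying Lemma 5(ii) to each component of $f_J(\widehat\pi,m)$ yields $\mathrm E\mathcal L_J(h^{\rm loc})\le Cs\log n/n$.

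By Theorem 1, some half-space $G_-$ contains the regular means with $j\le a$ and excludes those with $j\ge k$, with margin $(2\log n)^{1/2}$. Likewise, some $G_+$ contains the regular means with $j\ge b$ and excludes those with $j\le k$. If a group is empty, use the empty set or the whole space.

In Lemma 2 we then have $\Pr(\mathcal B)\le TK_0/K+C/n$. Since $\min(s/n,1/K)\ge c_1/K$, the candidate $[G_-,h^{\rm loc},G_+]$ satisfies (S4.1).

**Part III: The case $Ks\le c_1n$.** Here $n\pi_j\ge s/(Tc_1)$. For small $c_1$, Chernoff's inequality gives $n_j\ge400s$ for all $j$, with probability $1-1/n$. Then $\|m_j-\nu_j\|\le1$ for all $j$.

Let $h_0$ now be $h^{\rm all}$ with $\Omega$ replaced by $I$. Lemma 5(ii), applied in each class, gives $\mathrm E(h^{\rm all}-h_0)^2\le Cs\log n/n$.

Let $\mathcal A$ be the union of $J$ and the irregular classes. Define $h_1$ like $h_0$, but with $(\pi_j,\nu_j)$ in place of $(\widehat\pi_j,m_j)$ for $j\notin\mathcal A$. Lemma 3, subadditivity and (S4.2) give
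$$
\mathrm E(h_1-F_k)^2\le C(\log n+K_0)s/n.
$$

Finally, we compare $h_0$ and $h_1$ at a new pair $(X,Y)$. Let $B=\{j:\Delta_{jY}\le r_n+2\}$. By Lemma 5(i), with probability $1-2/n$, both underlying posteriors give mass at most $1/n$ to $B^c$. Conditional on $B$, they give the same probability to $\{j\le k\}$, for the following reason.

- If $B$ lies on one side of the cut, both probabilities are $0$ or both are $1$.
- Otherwise, each regular $j\in B$ has a partner $l\in B$ across the cut. By (2.2), $\Lambda_{jk}\le\Lambda_{jl}\le C\log n<L$. Hence $B\subseteq\mathcal A$, where the two sets of parameters agree.

Thus $\mathrm E(h_0-h_1)^2\le C/n$, and $h^{\rm all}$ satisfies (S4.1). This proves the upper bound.

**Part IV: The lower bound.** Take $\Sigma=I$ and equal priors. We bound the mean squared error for $\mathrm E(Y\mid X)/K$ from below. Our assumptions imply $s\ge2$.

For $q\ge s$, there is a set $\mathcal V_q$ of $s$-sparse unit vectors in $\mathbb R^q$, at mutual distance at least $1/2$, with
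$$
\log|\mathcal V_q|\ge\max\{\log4,\ cs\log(eq/s)\}.
$$
This follows from the sparse Varshamov–Gilbert bound when $q\ge8s$, and from packing the sphere of $\mathbb R^s$ otherwise. The set $\{\pm e_1,\pm e_2\}$ gives the bound $\log4$.

For $\delta\le1$ and $|\omega|\le\log2$, let $\eta_v(z)$ be the logistic function of $\delta v^\top z-\delta^2/2+\omega$. The event $\{|v^\top z|\le2,|v'^\top z|\le2\}$ has standard normal probability at least $0.9$. On it, $|\eta_v-\eta_{v'}|\ge c\delta|(v-v')^\top z|$. By (S1.1), for distinct $v,v'\in\mathcal V_q$,
$$
\|\eta_v-\eta_{v'}\|_{L^2(\phi)}\ge c\delta.\tag{S4.3}
$$

We use Fano's inequality in the following form. Suppose that targets indexed by $\mathcal V_q$ are $c\delta$-separated, and that the Kullback–Leibler divergences between the data distributions are at most $(\log|\mathcal V_q|)/4$. Then every estimator has average squared error at least $c^2\delta^2/16$.

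*The first term.* Let $\mu_j=0$ for $j\le\lceil K/2\rceil$, and $\mu_j=\delta v$ otherwise, with $v\in\mathcal V_p$. The posterior is monotone at every point, so all classes are regular. The target equals a constant plus $\eta_v/2$, and the density of $X$ is at least $\phi/2$. The divergences for the $2n$ observations are at most $4n\delta^2$. Taking $\delta^2=c\min\{1,s\log(ep/s)/n\}$ gives a lower bound of that order.

*The second term.* If $K_0<4$, this term is dominated by the first. Otherwise, put $m=\lfloor K_0/4\rfloor$. For $j\le m$, let
$$
\mu_j=t(m+1-j)e_1,\qquad\mu_{K+1-j}=\mu_j+\delta v_j,
$$
where $v_j\in\mathcal V_s$ is placed in the first $s$ coordinates. Set all other means to zero.

Let $t\to\infty$. In a class with mean zero, with probability tending to one, the posterior rises over the first $m$ steps, stays flat, and falls over the last $m$ steps. So, for large $t$, at most $2m\le K_0$ classes are irregular.

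At $x=\mu_j+z$, the target converges in $L^2(\phi)$ to
$$
\frac jK+\frac{K+1-2j}K\,\eta_{v_j}(z),
$$
with $\omega=0$. The coefficient of $\eta_{v_j}$ is at least $1/2$. By (S4.3), for large $t$ these targets are $c\delta$-separated as $v_j$ varies. Changing $v_j$ alone gives a divergence of at most $4n\delta^2/K$.

Take $\delta^2=c\min(1,Ks/n)$, and draw the $v_j$ independently and uniformly. Apply Fano's inequality to each $v_j$ given the others. Each class $j\le m$ contributes at least $c\delta^2/K$ to the average risk. The total is at least $cK_0\min(s/n,1/K)$.

The larger of the two bounds is at least $c\min(1,\Psi)$. □
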